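# Federated Convex Learning with $\tilde\Theta(Nd+d^2)$ Bits via Momentum Centering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Momentum is used in federated learning (FL) to save communication, but the cost of accelerated methods still grows polynomially with the condition number. Cutting-plane methods avoid this dependence and instead pay $\tilde O(Nd^2)$ bits for $N$ nodes and $d$ parameters. We show that the cost can be additive in $Nd$ and $d^2$, whatever the conditioning. The proposed momentum-centered federated learning (MCFL) minimizes an average of $N$ arbitrary convex Lipschitz losses to accuracy $\varepsilon$ with $O(NdL+d^2L^4)$ bits on a broadcast channel, where $L\approx\log(Nd/\varepsilon)$. It needs no smoothness, strong convexity or similarity between nodes. For polynomially small $\varepsilon$, this cost is optimal among all randomized protocols up to logarithmic factors, and up to a constant factor when $N\ge dL^3$. With that many nodes, any convex learning problem costs the same order of bits as averaging $N$ vectors once.

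## I. Introduction

Federated learning trains a model on data that remain at the edge nodes [1]. Its main expense is the repeated upload of model-sized vectors. Liu, Chen, Chen and Zhang [2] proposed momentum federated learning (MFL), in which each node maintains a momentum vector that the server aggregates periodically. Their purpose was to reach a given loss with fewer resources. Behind this lies a basic question: how much communication does federated convex learning need?

One line of work improves the dependence on the condition number $\kappa$. Control variates remove the drift of local updates [3], and local training can reduce the number of aggregations to $\tilde O(\sqrt\kappa)$ [4]. Acceleration combined with compression gives $\tilde O(d(N+\sqrt{N\kappa}))$ uploaded bits [5], [6]. Lower bounds of this kind have been proved for structurally restricted algorithms in sufficiently high dimension [6], [7].

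A second line counts bits for unrestricted protocols. Tsitsiklis and Luo [8] proved a lower bound $\Omega(d\log(1/\varepsilon))$ and an upper bound $\tilde O(d^2)$ for two nodes. With $N$ nodes, their method costs $\tilde O(Nd^2)$. Alistarh and Korhonen [9] showed that averaging alone requires order $Nd\log(1/\varepsilon)$ bits at high accuracy, and left the role of $\kappa$ open. Linear systems, regression and linear programs were studied in [10], [11].

The closest earlier work is that of Ghadiri et al. [11]. They obtain $\tilde O(Nd+d^2)$ bits for least squares, even over point-to-point links. For general convex sums on a broadcast channel, their bound is $\tilde O(\sum_i d_i^2)$, where loss $i$ depends on $d_i$ variables. For a shared model this is again $\tilde O(Nd^2)$. Related sparsification results cover norms and generalized linear models [12], and a quadratic lower bound is known for a binary oracle model [13].

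We obtain the additive bound for all convex losses. The paper has three parts.

- *MCFL design:* Each node compares its current gradient with its own momentum. Only one sampled node uploads a vector in each iteration, and the momenta are aggregated only $O(L)$ times.
- *Convergence and cost of MCFL:* Our main result is that MCFL reaches accuracy $\varepsilon$ with $O(NdL+d^2L^4)$ bits. Up to logarithms, this improves the general bound by a factor $\min\{N,d\}$.
- *Comparison with arbitrary protocols:* Two short converses show that both terms are needed.

Section II gives the model and Section III reviews existing solutions. Sections IV and V present MCFL and its analysis. Section VI proves optimality, and Sections VII and VIII discuss the scope and conclude. Longer proofs are in the appendices.

## II. System Model

There are $N\ge2$ edge nodes and one server. Node $i$ holds a dataset $\mathcal D_i$ and a loss $F_i$ on the Euclidean unit ball $\mathbb B\subset\mathbb R^d$, with $d\ge2$.

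**Definition 1 (Global loss function).** With weights $\omega_i=|\mathcal D_i|/\sum_j|\mathcal D_j|$, let
$$F=\sum_{i=1}^N\omega_iF_i,\qquad w^*\in\arg\min_{w\in\mathbb B}F(w).$$

**Assumption 1.** Every $F_i$ is convex and $1$-Lipschitz on $\mathbb B$.

For $\rho$-Lipschitz losses on a ball of radius $r$, replace $\varepsilon$ by $\varepsilon/(\rho r)$. The further conditions of smoothness and strong convexity in [2] are not used. We write $f_i=\omega_i(F_i-F_i(0))$, so $F$ and $\sum_if_i$ differ by a constant.

Communication follows the standard broadcast, or blackboard, model. All parties see every transmitted bit and share random coins. The transcript and the coins determine who speaks next, so silence carries no information. Local computation is unrestricted. The server can realize this channel by rebroadcasting what it receives, which doubles the bit count.

**Definition 2 (Bit complexity).** $\mathsf B(N,d,\varepsilon)$ is the smallest worst-case number of bits sent by the nodes in a protocol that, on every input, outputs $\hat w\in\mathbb B$ with $F(\hat w)-F(w^*)\le\varepsilon$ with probability at least $2/3$.

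Throughout, $0<\varepsilon\le1/2$ and $L=\lceil\log_2(Nd/\varepsilon)\rceil$. A tilde hides logarithmic factors.

## III. Existing Solutions

### A. Cutting-Plane Solution

The server maintains a region containing $w^*$ and cuts it through its centroid with a subgradient of $F$. After $O(d\log(1/\varepsilon))$ cuts, one of the centroids is accurate. Conditioning plays no role, but every cut requires a vector from every node.

### B. FL Solutions

Gradient methods, including MFL, aggregate local vectors periodically. Momentum and compression reduce the cost, but a polynomial dependence on $\kappa$ remains in the known bounds. Table I compares the guarantees.

**Table I. Total communication**

| Method | Local losses | Bits |
|---|---|---|
| Cutting planes [8], [11] | convex | $\tilde O(Nd^2)$ |
| Quantized gradient descent [9] | smooth, strongly convex | $\tilde O(Nd\kappa)$ |
| Compressed acceleration [5], [6] | smooth, strongly convex | $\tilde O(Nd+d\sqrt{N\kappa})$ |
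| Leverage-score methods [11] | least squares | $\tilde O(Nd+d^2)$ |
| **MCFL** | **convex** | $\tilde O(Nd+d^2)$ |

## IV. Design of MCFL

### A. Motivation

Let $c_i$ be the tangent of $f_i$ at the current point, and let $\ell_i$ be a weighted average of earlier tangents. We call the slope of $\ell_i$ the local momentum. In MFL the momentum moves the iterate. Here it is subtracted from the upload.

Both $c_i$ and $\ell_i$ lie below $f_i$, so their errors at $w^*$ cannot cancel across nodes. If their sums are accurate at $w^*$, then $\sum_i|c_i(w^*)-\ell_i(w^*)|$ is small, however heterogeneous the losses are.

Now consider a distribution over candidate solutions. If the differences $c_i-\ell_i$ are small on typical candidates, one sampled difference gives a gradient estimate of low variance. If they are large, they distinguish typical candidates from $w^*$, and penalizing the absolute value of one sampled difference concentrates the distribution. A single upload is useful in both cases.

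The design borrows control variates from [3], [14] and averaged tangents from accuracy certificates [15]. It uses continuous exponential weights [16], with a penalty that resembles the quadratic correction in [17]. The coding adapts online row sampling [18], Lewis-weight sampling [19] and randomized rounding [20].

### B. Parameters and Coding

Let $C_0$ be a sufficiently large absolute integer and $\alpha>0$ a sufficiently small absolute constant. Set
$$U=C_0dL,\qquad K=\lceil\log_2(NU/\varepsilon)\rceil,\qquad\delta=U^{-2},$$
$$\xi_0=\frac d{N+d},\qquad M=1+U\sqrt{\frac K{Nd}},\qquad\xi=\frac{\xi_0}M .$$
There will be at most $U$ iterations, divided into $K$ intervals. The numbers $\delta$ and $\xi$ are coding precisions.

We identify an affine function on $\mathbb R^d$ with its coefficient vector in $\mathbb R^{d+1}$. All parties keep a list $\mathcal A$ of affine functions. It initially contains the $d$ coordinate functions and the constant $U/8$. The current list defines
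$$\nu(w)=\sum_{a\in\mathcal A}|a(w)|,\qquad\mathcal W=\{w\in\mathbb B:\nu(w)\le U\},$$
$$\Gamma=\sum_{a\in\mathcal A}aa^{\mathsf T},\qquad\|v\|_*=\sqrt{v^{\mathsf T}\Gamma^{-1}v}.$$
The list only grows, so the convex set $\mathcal W$ and the norm $\|\cdot\|_*$ only shrink.

The quantizer $Q_h(v)$ rounds each coordinate of $\Gamma^{-1/2}v$, independently and without bias, to an adjacent multiple of $h/\sqrt{d+1}$. It then multiplies the result by $\Gamma^{1/2}$. To **post** a function $u$, a node transmits $\hat u=Q_\delta(u)$, and everyone appends $\hat u$ to $\mathcal A$.

### C. MCFL

The parties share a convex function $\Psi$ and affine functions $\hat m_1,\dots,\hat m_N$. Node $i$ privately keeps affine functions $\ell_i$ and $m_i$. All of these start at zero. Let $p$ be the log-concave density proportional to $e^{-\Psi}$ on $\mathcal W$.

We write $[k]$ for the set of iterations in interval $k$. Iteration $t$ has a weight $\eta_t$, and the interval ends when $\sum_{t\in[k]}\eta_t=2^k$.

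*1) Local Update:* Let $w_t$ be the mean of $p$. Node $i$ computes $g_{i,t}\in\partial f_i(w_t)$ and sets
$$c_{i,t}(w)=f_i(w_t)+\langle g_{i,t},w-w_t\rangle,\qquad v_{i,t}=c_{i,t}-\ell_i .$$
The function $v_{0,t}=\sum_i\hat m_i$ is public. Let $s_{i,t}=\mathbb E_p|v_{i,t}|$ for $0\le i\le N$.

*2) Poll:* Start with $S=\bar s_0=s_{0,t}+2^{-k}$. The nodes speak in a fresh uniformly random order. Node $i$ announces the least integer $n_i\ge0$ for which $\bar s_i=2^{n_i}S/N$ is at least $s_{i,t}$. Then $S$ is increased by $\bar s_i$.

*3) Sampled Upload:* Let $\eta_t$ be the smaller of $1/S$ and the weight remaining in the interval. Draw $I\in\{0,\dots,N\}$ with probabilities $\bar s_i/S$, and set
$$u_t=\eta_tS\,v_{I,t}/\bar s_I .$$
If $I\ge1$, node $I$ posts $u_t$. If $I=0$, set $\hat u_t=u_t$ and post nothing. Add to $\Psi$ the function
$$\psi_t=\alpha\left(\hat u_t+\tfrac1{10}|\hat u_t|\right).$$

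*4) Global Aggregation:* At the end of interval $k$, let $\bar w_k=2^{-k}\sum_{t\in[k]}\eta_tw_t$. For an affine function $a$, write $a^\circ=a-a(\bar w_k)$.

(a) The nodes take turns. Node $i$ computes
$$z_i=\sum_{t\in[k]}\eta_t\big(v_{i,t}-v_{i,t}(w_t)\big),\qquad b_i=\|z_i\|_* .$$
If $b_i\ge\xi$, it posts $z_i/q_i$ with probability $q_i=\min\{1,b_i\}$. One bit signals whether it posts.

(b) Each node replaces its private functions by
$$\ell_i=2^{-k}\sum_{t\in[k]}\eta_tc_{i,t},\qquad m_i=2^{-k}\sum_{t\in[k]}\eta_t\big(c_{i,t}-c_{i,t}(w_t)\big).$$
They have the same slope, which is the new local momentum.

(c) Each node transmits $y_i=Q_\xi\big(2^k(m_i-\hat m_i^\circ)\big)$. Everyone replaces $\hat m_i$ by $\hat m_i^\circ+2^{-k}y_i$. These messages are not added to $\mathcal A$.

**Algorithm 1 (MCFL)**

1. For $k=1,\dots,K$, repeat steps 1)–3) until the interval ends, and then perform step 4).
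2. Output $\bar w_K$.
3. Stop early and output $0$ if an iteration is due when $\mathcal W$ has zero volume or $U$ iterations have already been made.

## V. Convergence Analysis

### A. Preliminaries

Until $C_0$ is fixed in Proposition 2, implied constants do not depend on it. We have $K\le(3+\log_2C_0)L$, so a large $C_0$ makes $dK/U$ as small as we wish. Each of $N$, $U$ and $1/\xi$ is at most $2^{O(K)}$. The next three lemmas are proved in Appendix A.

**Lemma 1 (Coding).** For every affine $v$,
$$|v(w)|\le\nu(w)\max_{a\in\mathcal A}|a^{\mathsf T}\Gamma^{-1}v|\le\nu(w)\|v\|_* .\tag{1}$$
Also, $\|Q_h(v)-v\|_*\le h$, and $Q_h(v)$ can be sent with $O(d\log(2+\|v\|_*/h))$ bits.

**Lemma 2 (Polling).** Given the past, a poll costs $O(N\log(2+K/N))$ bits in expectation. Every iteration satisfies $\eta_t\sum_{i=0}^Ns_{i,t}\le1$. In each interval, all but at most $13$ iterations satisfy $\eta_t\sum_{i=0}^Ns_{i,t}\ge1/12$.

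Just after aggregation $k$, define
$$e_i=2^k(\hat m_i-m_i),\qquad\Delta_k=U\max_{a\in\mathcal A}\Big|a^{\mathsf T}\Gamma^{-1}\sum_ie_i\Big| .$$
Set $\Delta_k=0$ if $k=0$ or if this aggregation never occurs. By (1), $|\sum_ie_i|\le\Delta_k$ on the current set $\mathcal W$ and on all later ones.

**Lemma 3 (Boundedness).** Every execution has fewer than $2U$ posts. At all times, $0\le\ln\det\Gamma=O(dK)$, and $\nu$ and $\Psi$ are $2^{O(K)}$-Lipschitz. Moreover, $\mathbb E\Delta_k=O(d)$.

### B. Gap between Tangents and Momentum in Interval $[k]$

Define
$$r_t=\sum_{i=1}^N\langle g_{i,t},w_t-w^*\rangle,\qquad R_k=\sum_{t\in[k]}\eta_tr_t,\qquad R_0=1 .$$
Convexity gives $r_t\ge F(w_t)-F(w^*)\ge0$.

**Proposition 1 (Gap at the optimum).** If $t\in[k]$ and $w^*\in\mathcal W$ at the start of iteration $t$, then
$$\sum_{i=0}^N\big(v_{i,t}(w_t)-v_{i,t}(w^*)\big)\ge r_t-\frac{2\Delta_{k-1}}{2^{k-1}},\tag{2}$$
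$$\sum_{i=0}^N|v_{i,t}(w^*)|\le r_t+\frac{2R_{k-1}+\Delta_{k-1}}{2^{k-1}}.\tag{3}$$

*Proof.* Since $\ell_i$ and $m_i$ have the same slope, $\sum_{i=0}^Nv_{i,t}$ differs by a constant from $\sum_ic_{i,t}+\sum_i(\hat m_i-m_i)$. The last sum has absolute value at most $\Delta_{k-1}/2^{k-1}$ at $w_t$ and at $w^*$. This gives (2).

Each gap $f_i(w^*)-c_{i,t}(w^*)$ is nonnegative. Hence, in every iteration,
$$\sum_{i=1}^N|f_i(w^*)-c_{i,t}(w^*)|=F(w^*)-F(w_t)+r_t\le r_t .$$
Averaging over the previous interval gives
$$\sum_{i=1}^N|f_i(w^*)-\ell_i(w^*)|\le R_{k-1}/2^{k-1}.$$
For $k=1$, this holds because $|f_i(w^*)|\le\omega_i$. These two bounds control the terms of (3) with $i\ge1$. For $i=0$, note that $\sum_im_i(w^*)$ equals $-R_{k-1}/2^{k-1}$ if $k\ge2$, and is zero if $k=1$. ∎

### C. Global Convergence

Call an iteration *good* if $\nu(w^*)\le U/2$ at its start. The good iterations form an initial segment $1,\dots,T$, where $1\le T\le U$. Let $p_t$ be the density used in iteration $t$.

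**Lemma 4 (Potential inequality).** In every execution,
$$\sum_{t\le T}\Big(u_t(w_t)-u_t(w^*)+\frac{\mathbb E_{p_t}|u_t|-|u_t(w^*)|}{10}\Big)\le\frac T{240}+O(dK).$$

*Proof.* See Appendix B. ∎

**Proposition 2 (MCFL global convergence).** If $C_0$ is large enough, then with probability at least $0.9$ MCFL does not stop early and $F(\bar w_K)-F(w^*)\le\varepsilon$.

*Proof.* Proposition 1 shows that the penalty at $w^*$ uses only half of the gain from the linear term. Lemma 2 shows that the penalty under $p_t$ gains a constant in almost every iteration. Appendix C combines these facts with Lemma 4. ∎

### D. Communication Cost

**Proposition 3 (Cost of MCFL).** The expected number of bits sent by MCFL is
$$O\Big(NdL\log\Big(2+\frac{dL^3}N\Big)+d^2L\log(dL)\Big).\tag{4}$$

*Proof.* See Appendix D. ∎

Stopping at ten times this bound fails with probability at most $0.1$. Since $N\log(2+x/N)=O(N+x)$, we obtain the main result.

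**Theorem 1.** For all $N,d\ge2$ and $0<\varepsilon\le1/2$, the complexity $\mathsf B(N,d,\varepsilon)$ is bounded by (4). In particular,
$$\mathsf B(N,d,\varepsilon)=O(NdL+d^2L^4).$$
The protocol evaluates each local loss and a subgradient at $O(dL)$ points.

## VI. Comparison Between MCFL and Arbitrary Protocols

The first converse is the averaging bound of [9], restated for the broadcast model.

**Proposition 4 (Cost of averaging).** If $5N\sqrt\varepsilon<1$, then
$$\mathsf B(N,d,\varepsilon)\ge Nd\log_2\frac1{5N\sqrt\varepsilon}-2 .$$
This holds already for equal weights and $F_i(w)=\|w-a_i\|^2/4$ with $a_i\in\mathbb B$.

*Proof.* Put $\sigma=5N\sqrt\varepsilon$. Draw the $a_i$ independently and uniformly from a $\sigma$-separated set $\mathcal P\subset\mathbb B$ with $|\mathcal P|\ge\sigma^{-d}$. Fix coins for which a $c$-bit protocol succeeds on at least $2/3$ of these inputs.

A correct output lies within $2\sqrt\varepsilon$ of the average of the $a_i$. It therefore cannot be correct for two inputs that differ at exactly one node. The inputs leading to a given transcript form a product set. Unless that set is a single point, the output is correct on at most half of it. Single points thus have total probability at least $1/3$, so $2^c\ge|\mathcal P|^N/3$. ∎

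The second converse covers networks with few nodes.

**Proposition 5 (Cost of the dimension).** For $N\ge2$, all sufficiently large $d$, and $\varepsilon\le d^{-7}$,
$$\mathsf B(N,d,\varepsilon)=\Omega(d^2/\log^6d).$$

*Proof.* See Appendix E. ∎

Theorem 1 and the two converses determine the complexity.

**Theorem 2.** If $\varepsilon\le(Nd)^{-7}$, then
$$\mathsf B(N,d,\varepsilon)=\tilde\Theta(Nd+d^2).$$
If also $N\ge dL^3$, then $\mathsf B(N,d,\varepsilon)=\Theta(Nd\log(1/\varepsilon))$.

The losses in Proposition 4 have condition number one. For $N\ge dL^3$ on a broadcast channel, this answers the question in [9]: poor conditioning, and even nonsmoothness, increase the cost by at most a constant factor.

## VII. Discussion

The bound concerns total communication. For $N\ge dL^3$, a node uploads $O(dL)$ bits on average over the whole run, although individual nodes may upload more.

A broadcast is counted once. The theorem does not give the same bound when the server must pay for a separate copy to every node.

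We have not optimized latency or computation, and we report no experiments. The polls are sequential, and MCFL uses exact expectations under an explicit log-concave density. Sampling methods such as [21] can approximate these expectations, but we do not analyze an inexact implementation.

## VIII. Conclusion

Federated convex learning at high accuracy takes $\tilde\Theta(Nd+d^2)$ broadcast bits. When local momentum is used to center the uploads, one sampled vector per iteration and logarithmically many aggregations suffice. With sufficiently many nodes, the entire training process costs the same order of bits as one accurate average.

## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1.** We have $v=\sum_{a\in\mathcal A}(a^{\mathsf T}\Gamma^{-1}v)a$. Also $\|a\|_*\le1$, because $aa^{\mathsf T}\preceq\Gamma$. These two facts give (1).

Rounding changes each coordinate by at most $h/\sqrt{d+1}$, which gives the error bound. The resulting integers have root mean square at most $1+\|v\|_*/h$. A prefix code sends an integer $j$ with $O(\log(2+|j|))$ bits. Jensen's inequality gives the stated length. ∎

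**Proof of Lemma 2.** At the end of a poll, $S=\sum_{i=0}^N\bar s_i\ge\sum_{i=0}^Ns_{i,t}$. Hence $\eta_t\sum_is_{i,t}\le1$.

When node $i$ speaks, $\bar s_i\le2s_{i,t}+S/N$. Since $2(1+1/N)^N<6$, the final value satisfies
$$S\le6\Big(2^{-k}+\sum_{i=0}^Ns_{i,t}\Big).$$
Except in the iteration that completes the interval, $\eta_t=1/S$. If $\sum_is_{i,t}\ge2^{-k}$, this gives $\eta_t\sum_is_{i,t}\ge1/12$. Otherwise $\eta_t\ge2^k/12$, which can happen at most $12$ times in the interval.

To bound the cost, let $x_j$ be the value $s_{i,t}$ of the $j$-th speaker, and put $P_j=\bar s_0+x_1+\dots+x_j$. At that speaker's turn $S\ge P_{j-1}$, so the announced integer is at most
$$1+\log_2(1+Nx_j/P_j)+\log_2(P_j/P_{j-1}).$$
By symmetry among the first $j$ speakers, $\mathbb E[x_j/P_j]\le1/j$. For $i\ge1$ we have $|v_{i,t}|\le6\omega_i$ on $\mathbb B$, so $P_N/P_0\le1+6\cdot2^K$. Therefore
$$\mathbb E\sum_in_i\le N+\log_2\binom{2N}N+O(K)\le3N+O(K).$$
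The prefix code and Jensen's inequality complete the proof. ∎

**Proof of Lemma 3.** Every vector submitted for posting has Euclidean norm at most $2^{O(K)}$. For a sampled upload this follows from $\eta_tS\le1$ and $\bar s_I\ge2^{-K}/N$. For an aggregation it follows from $q_i\ge\xi$.

Let $X=\sum_{a\in\mathcal A}\|a\|_2$, so that $\|\Gamma\|^{1/2}\le X$. Posting $u$ increases $X$ by at most $\|u\|_2+\delta X$. During the first $2U$ posts we therefore have $X\le2^{O(K)}$. As $\Gamma\succeq I$, this gives $0\le\ln\det\Gamma=O(dK)$.

A post multiplies $\det\Gamma$ by $1+\|\hat u\|_*^2$, with the norm taken before the post. In an aggregation $\|u\|_*\ge1$, so this factor is at least $3/2$. Among the first $2U$ posts, only $O(dK)<U$ can thus come from aggregations. At most $U$ come from iterations, so the count never reaches $2U$.

The bound on $X$ shows that $\nu$ is $2^{O(K)}$-Lipschitz. Also $\|\hat m_i-m_i\|_2\le\xi X$ and $\|m_i\|_2=O(1)$. Hence every $\hat u_t$, including those with $I=0$, has Euclidean norm at most $2^{O(K)}$. The claim for $\Psi$ follows.

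Finally, condition on the history before step 4(c). The coordinates of all the vectors $\Gamma^{-1/2}e_i$ are independent, centered and bounded by $\xi/\sqrt{d+1}$. Since $\|a\|_*\le1$, Hoeffding's lemma shows that $a^{\mathsf T}\Gamma^{-1}\sum_ie_i$ is subgaussian with variance proxy $N\xi^2/d$. The list has at most $3U$ members, so
$$\mathbb E\Delta_k=O\big(U\xi\sqrt{NK/d}\big)=O(N\xi_0)=O(d).\qquad∎$$

## Appendix B: Proof of Lemma 4

We use the following consequence of Borell's lemma [22]. There is an absolute constant $C$ such that, for every log-concave density $p$ and nonzero affine function $a$,
$$\mathbb E_p\exp\Big(\frac{|a|}{C\,\mathbb E_p|a|}\Big)\le2 .$$

**First we bound one update.** Let $\mathcal W_t$ be the support of $p_t$. By Lemma 1,
$$|\hat u_t-u_t|\le\delta U=1/U\quad\text{on }\mathcal W_t.\tag{5}$$
By construction $\mathbb E_{p_t}|u_t|\le\eta_tS\le1$, so $\mathbb E_{p_t}|\hat u_t|\le2$. Since $|\psi_t|\le2\alpha|\hat u_t|$, Borell's bound gives an absolute $C_1$ with $\mathbb E_{p_t}[\psi_t^2e^{|\psi_t|}]\le C_1\alpha^2$ for all sufficiently small $\alpha$.

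Fix such an $\alpha$ with $C_1\alpha\le1/240$. From $e^{-x}\le1-x+x^2e^{|x|}$ we get
$$\ln\mathbb E_{p_t}e^{-\psi_t}\le-\mathbb E_{p_t}\psi_t+\alpha/240.\tag{6}$$

**Next we combine the updates.** Let $\Psi_T=\sum_{t\le T}\psi_t$. The supports are nested and $\mathcal W_1=\mathbb B$, so
$$\int_{\mathcal W_T}e^{-\Psi_T}\le\operatorname{vol}(\mathbb B)\prod_{t\le T}\mathbb E_{p_t}e^{-\psi_t}.$$
Iteration $T$ is good. By Lemma 3, there is $\lambda=2^{-O(K)}$ such that the set $w^*+\lambda(\mathbb B-w^*)$ lies in $\mathcal W_T$, and $\Psi_T\le\Psi_T(w^*)+1$ on this set. The integral is therefore at least $\lambda^d\operatorname{vol}(\mathbb B)e^{-\Psi_T(w^*)-1}$. With (6), this yields
$$\sum_{t\le T}\big(\mathbb E_{p_t}\psi_t-\psi_t(w^*)\big)\le\alpha T/240+O(dK).$$
Divide by $\alpha$ and use $\mathbb E_{p_t}\hat u_t=\hat u_t(w_t)$. By (5), replacing every $\hat u_t$ by $u_t$ changes the sum by at most $4T/U\le4$. ∎

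## Appendix C: Proof of Proposition 2

**First we bound the number of good iterations and their total regret.** Define
$$R=\sum_{t\le T}\eta_tr_t,\qquad\Delta=\sum_k\Delta_k,\qquad V=\sum_{t\le T}\eta_t\sum_{i=0}^N|v_{i,t}(w^*)|.$$
The weights in interval $k$ sum to at most $2^k$. If that interval contains a good iteration, all earlier iterations are good. Summing (2) and (3), and applying Lemma 2, gives
$$\sum_{t\le T}\eta_t\sum_{i=0}^N\big(v_{i,t}(w_t)-v_{i,t}(w^*)\big)\ge R-4\Delta,$$
$$V\le5R+4+2\Delta,\qquad\sum_{t\le T}\eta_t\sum_{i=0}^Ns_{i,t}\ge\frac{T-13K}{12}.$$

The event $t\le T$ is determined before iteration $t$. Given the history through its poll, the conditional means of the functions $u_t$ and $|u_t|$ are $\eta_t\sum_iv_{i,t}$ and $\eta_t\sum_i|v_{i,t}|$. Taking expectations in Lemma 4 therefore gives
$$\mathbb E\Big[R-4\Delta+\frac{T-13K}{120}-\frac{5R+4+2\Delta}{10}\Big]\le\frac{\mathbb ET}{240}+O(dK).$$
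Lemma 3 gives $\mathbb E\Delta=O(dK)$, so $\mathbb E[R/2+T/240]=O(dK)$. Since $R\ge0$,
$$\mathbb ER+\mathbb ET+\mathbb EV=O(dK).\tag{7}$$

**Next we show that the optimum stays in $\mathcal W$.** Let $Y$ be the sum of $|u(w^*)|$ over all functions $u$ submitted for posting up to iteration $T$, including the aggregation that may immediately follow it.

The conditional expected contribution of iteration $t$ is at most $\eta_t\sum_i|v_{i,t}(w^*)|$. That of node $i$ in an aggregation is at most $|z_i(w^*)|$. Since $|v_{i,t}(w_t)|\le s_{i,t}$, Lemma 2 gives
$$\sum_{i=1}^N|z_i(w^*)|\le\sum_{t\in[k]}\Big(1+\eta_t\sum_{i=1}^N|v_{i,t}(w^*)|\Big).$$
Hence $\mathbb EY\le\mathbb E[2V+T]=O(dK)$.

By (7) and Markov's inequality, we can choose $C_0$ so that, with probability at least $0.9$,
$$T<U,\qquad R\le U,\qquad Y\le U/5 .$$
Assume that this event holds. Initially $\nu(w^*)\le\sqrt d+U/8\le U/5$. By Lemma 1, posting $u$ increases $\nu(w^*)$ by at most $|u(w^*)|+\delta\nu(w^*)$. After all the posts counted in $Y$,
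$$\nu(w^*)\le(1+\delta)^{2U}(U/5+Y)\le U/2 .$$
In particular, $\mathcal W$ has positive volume. If another iteration were due, it would take place and be good, contrary to the definition of $T$. So all $K$ intervals have been completed. By convexity,
$$F(\bar w_K)-F(w^*)\le R_K/2^K\le U/2^K\le\varepsilon.\qquad∎$$

## Appendix D: Proof of Proposition 3

With $C_0$ fixed, $K=O(L)$, $U=O(dL)$ and $M=O(1+\sqrt{dL^3/N})$.

**Polls and flags.** By Lemma 2, these cost $O(UN\log(2+K/N)+NK)$ bits in expectation.

**Posts.** By Lemma 1, one post costs $O\big(d\log U+d\ln(1+\|\hat u\|_*^2)\big)$ bits. The second logarithm is the increase in $\ln\det\Gamma$. By Lemma 3, all posts together cost $O(dU\log U+d^2K)$.

**Momentum uploads.** Let $e_i$ be the error from the previous aggregation, with $e_i=0$ in the first interval. Since $\ell_i$ and $m_i$ have the same slope,
$$z_i=2^k\big(m_i^{\rm new}-(m_i^{\rm old})^\circ\big).$$
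The vector quantized in step 4(c) is therefore $z_i-2e_i^\circ$.

Lemma 1 gives $\|e_i\|_*\le\xi$, and hence $|e_i(\bar w_k)|\le\xi U$. The constant function $1$ has norm at most $8/U$, because the constant $U/8$ is in the list. Thus $\|e_i^\circ\|_*\le9\xi$, and the quantized vector has norm at most $b_i+18\xi$.

Let $b_i'=b_i$ if $b_i\ge\xi$, and $b_i'=0$ otherwise. The message costs $O(d\ln(21+b_i'/\xi))$ bits. Bernoulli's inequality gives
$$21+b_i'/\xi\le21M(1+b_i'/\xi_0)\le21M(1+b_i')^{1/\xi_0}.$$
During the turn of node $i$ in step 4(a), the conditional expected increase of $\ln\det\Gamma$ is at least
$$\min\{1,b_i'\}\ln\big(1+(\max\{1,b_i'\}-\delta)^2\big)=\Omega\big(\ln(1+b_i')\big).$$
By Lemma 3, the sum of $\ln(1+b_i')$ over all nodes and aggregations thus has expectation $O(dK)$. The expected cost of all momentum uploads is
$$O\big(dNK\log(2M)+d^2K/\xi_0\big)=O\big(dNK\log(2M)+d^2K\big).$$
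Adding the three costs gives (4). ∎

## Appendix E: Proof of Proposition 5

We show that an optimizer can locate one eigenvalue of a sum of two matrices, and so detect a weak correlation between them. Two published results are used.

- *Correlation testing [23].* Two parties hold the two components of independent standard Gaussian pairs with correlation $\chi$. For any $c$-bit interactive protocol, the relative entropy of the transcript under $\chi$ with respect to the transcript under correlation $0$ is $O(\chi^2c)$. Distinguishing the two cases with constant advantage thus needs $\Omega(\chi^{-2})$ bits.
- *Eigenvalue fluctuations [24].* Normalize the $n\times n$ Gaussian orthogonal ensemble (GOE) to have limiting spectrum $[-2,2]$, and let $q=\lfloor n/4\rfloor$. Its $q$-th largest eigenvalue $\lambda_q$ equals $\gamma_n+O(\sqrt{\ln n}/n)$ in probability. Here $\gamma_n$ is deterministic and converges to a point of $(0,2)$.

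The bounds on random quantities below hold with probability $1-o(1)$.

**First we define the testing problem.** The parties hold GOE matrices $G_1$ and $G_2$. Corresponding entries have correlation $\chi\in\{0,\chi_1\}$, where $\chi_1=(\ln n)/n$. Put
$$A=G_1/\sqrt2,\qquad B=G_2/\sqrt2-\gamma_n(1+\chi_1/4)I,\qquad H=A+B .$$
Both $A$ and $B$ have operator norm at most $4$. A party whose matrix violates this bound uses zero instead.

The matrix $(G_1+G_2)/\sqrt2$ is a GOE matrix multiplied by $\sqrt{1+\chi}$. Consequently,
$$\lambda_q(H)\ge0\ \text{ if }\chi=\chi_1,\qquad\lambda_q(H)\le-1/n\ \text{ if }\chi=0 .$$
In both cases, the leading eigenspaces of $H$ are uniformly distributed.

**Next we construct the losses.** Following the geometric shifts in [25], let $\sigma_1,\dots,\sigma_J$ list each power of two in $[1/(2n),8]$ exactly $\lceil5\ln n\rceil$ times. Then $J=\Theta(\log^2n)$. For $\lambda\in[-8,-1/n]$, each ratio $|\lambda+\sigma_j|/|\lambda-\sigma_j|$ is at most $1$, and at least $5\ln n$ of these ratios are at most $1/3$. Hence
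$$\prod_{j=1}^J\left|\frac{\lambda+\sigma_j}{\lambda-\sigma_j}\right|\le n^{-5}.\tag{8}$$

Let $P:\mathbb R^n\to\mathbb R^q$ select the first $q$ coordinates, and let $\mathbf e$ be the first basis vector of $\mathbb R^q$. For $w=(x_0,\dots,x_J,y_1,\dots,y_J)\in\mathbb R^{(2J+1)n}$, define
$$\Phi_A=\sum_{j=1}^J\|A(x_j-x_{j-1})-y_j\|,$$
$$\Phi_B=\|Px_0-n^{-3}\mathbf e\|+\sum_{j=1}^J\|B(x_j-x_{j-1})+y_j+\sigma_j(x_j+x_{j-1})\| .$$
Both functions are convex, and they are $n$-Lipschitz for large $n$. Their sum $\Phi$ satisfies
$$\sum_{j=1}^J\|(H+\sigma_jI)x_j-(H-\sigma_jI)x_{j-1}\|\le\Phi.\tag{9}$$

**If $\chi=\chi_1$, the minimum is zero.** The leading $q$-dimensional eigenspace is distributed as the column span of a standard Gaussian $n\times q$ matrix $Z$. Take $x_0=n^{-3}Z(PZ)^{-1}\mathbf e$.

The number $1/\|(PZ)^{-1}\mathbf e\|$ is the distance from the first row of $PZ$ to the span of the other rows. It is the absolute value of a standard Gaussian, and so is at least $1/n$. Since $\|Z\|\le n$, we get $\|x_0\|\le1/n$.

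Within this eigenspace, set $x_j=(H+\sigma_jI)^{-1}(H-\sigma_jI)x_{j-1}$. These maps are contractions there. Put $y_j=A(x_j-x_{j-1})$. Then $\Phi(w)=0$ and $\|w\|=O(\sqrt J/n)<1$.

**If $\chi=0$, the minimum is positive.** Let $\mathcal V$ be the leading $(q-1)$-dimensional eigenspace. On $\mathcal V^\perp$, the eigenvalues of $H$ lie in $[-8,-1/n]$, so $\|(H-\sigma_jI)^{-1}\|\le n$ there.

Take any $w$ in the unit ball. Project the residuals in (9) onto $\mathcal V^\perp$ and solve backward from $x_J$. By (8),
$$\operatorname{dist}(x_0,\mathcal V)\le n^{-5}+n\Phi .$$
The space $P\mathcal V$ is a uniformly random hyperplane in $\mathbb R^q$, so $\operatorname{dist}(\mathbf e,P\mathcal V)\ge1/n$. Therefore
$$n^{-4}\le\operatorname{dist}(n^{-3}\mathbf e,P\mathcal V)\le n^{-5}+(n+1)\Phi ,$$
which gives $\Phi\ge n^{-5}/2$.

**Finally we apply the protocol.** Choose $n=\Theta(d/\log^2d)$ with $(2J+1)n\le d$, and let the losses ignore any remaining coordinates. Give $\lceil N/2\rceil$ nodes the loss $\Phi_A/n$ and the others $\Phi_B/n$, with equal weights. Each group has total weight at least $1/3$, and each party simulates one group.

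After the protocol ends, each party uses one bit to announce whether its function, $\Phi_A$ or $\Phi_B$, is at most $3n\varepsilon$ at the output. If $\chi=\chi_1$, both say yes with probability at least $2/3-o(1)$. If $\chi=0$, both say yes with probability $o(1)$, because $6n\varepsilon<n^{-5}/2$ for $\varepsilon\le d^{-7}$ and large $d$. The correlation bound now gives
$$\mathsf B(N,d,\varepsilon)+2=\Omega(n^2/\log^2n)=\Omega(d^2/\log^6d).\qquad∎$$
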